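# Sensitivity limits of robust PLS regression based on an affine equivariant covariance estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to robustify Partial Least Squares (PLS) regression is to run the SIMPLS algorithm on an affine equivariant robust covariance matrix. This makes the influence function bounded, and we determine how far the bound can be lowered. We consider $p\ge2$ regressors and $q$ responses, elliptical distributions at which SIMPLS is uniquely defined, and Fisher consistent functionals that satisfy the usual regularity condition. With $m=p+q$, we prove that every affine equivariant plug-in has a gross-error sensitivity at least $\sqrt{m/q}/24$ times the smallest possible one. This holds for the slope and the $x$-weight vectors, at every such covariance matrix and for every number of components. The order $\sqrt{m/q}$ is sharp for $p\ge q$, and under strong multicollinearity the loss can be of order $m$. The smallest possible sensitivity lies between 1 and 1.65 times the asymptotic standard error of classical SIMPLS at the normal model. A one-step estimator comes arbitrarily close to it without loss of breakdown value.

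**Key words:** Partial Least Squares Regression, SIMPLS, Gross-Error Sensitivity, Affine Equivariance, Lower Bound.

## 1 Introduction

Partial Least Squares (PLS) regression predicts $q$ responses from $p$ regressors through $k$ latent components. It is mostly applied when the regressors are numerous and strongly correlated. The SIMPLS algorithm [1] computes the weight vectors and the slope from the joint covariance matrix of the $m=p+q$ variables, so one outlier can ruin them.

Vanden Branden and Hubert [2] ran SIMPLS on an affine equivariant robust covariance estimator, such as the MCD or the reweighted MCD (RMCD). They showed that this plug-in inherits a bounded influence function. They also compared the two versions by their gross-error sensitivity $\gamma^*$, the supremum of the norm of the influence function [3]. Other plug-ins were proposed in [4], [5], and further influence functions were derived in [6], [7]. These results describe particular estimators. To our knowledge, it has not been determined how far they are from the best possible one.

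In this paper we compare two numbers. The first, $\gamma_{\rm aff}$, is the smallest sensitivity of a regular affine equivariant plug-in. The second, $\gamma_{\rm opt}$, is the infimum of the sensitivity over all regular Fisher consistent estimators of the same weight vector or slope. Our main result is that, at a smooth elliptical distribution where SIMPLS is uniquely defined,

$$\max\left\{\frac1{24}\sqrt{\frac mq},\ \frac1{3.3}\sqrt{\frac m{k+q}}\right\}\ \le\ \frac{\gamma_{\rm aff}}{\gamma_{\rm opt}}\ \le\ \frac{m+2}{\sqrt2}. \tag{1}$$

When $m/q$ is large, there is thus no covariance structure and no number of components for which such a plug-in is nearly optimal.

Several ingredients are classical. The minimax role of Tyler's estimator among affine equivariant M-estimators is well known [3, Ch. 5], [8], [9]. So is the dual formula for the smallest sensitivity in a smooth model [10, Sec. 5.5]. For ordinary regression ($k=p$, $q=1$), a gap of order $\sqrt p$ can be read off from the influence functions in [3, Ch. 6] and [11].

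Two inequalities lead from there to (1). The first controls the derivative of SIMPLS uniformly in $k$ and in the covariance matrix. It uses only rotation equivariance, and avoids the recursive formulas of [2]. The second is a sharp bound for Gaussian quadratic forms, which evaluates $\gamma_{\rm opt}$ to within a factor 1.65.

Section 2 defines the functionals. Section 3 presents the bounds and an example. In Section 4 we construct estimators that come close to $\gamma_{\rm opt}$ and keep the breakdown value. Section 5 concludes, and the proofs are collected in the Appendices.

## 2 The functionals

We write $'$ for the transpose and $\|\cdot\|$ for the Euclidean norm, which for a matrix is the Frobenius norm. Throughout, $p\ge2$.

### 2.1 The SIMPLS functional

Let $\Sigma$ be a positive definite $m\times m$ matrix with blocks $\Sigma_x,\Sigma_{xy},\Sigma_{yx},\Sigma_y$. Let $\Pi_a$ be the orthogonal projection onto the orthogonal complement of $\Sigma_xr_1,\dots,\Sigma_xr_{a-1}$. The weight vector $r_a$ is the dominant left singular vector of $\Pi_a\Sigma_{xy}$. With $R_k=[r_1,\dots,r_k]$, the slope is

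$$\mathcal B_k=R_k(R_k'\Sigma_xR_k)^{-1}R_k'\Sigma_{xy}.$$

Let $\mathcal D_k$ be the open set of those $\Sigma$ for which the largest singular value of $\Pi_a\Sigma_{xy}$ is positive and simple for every $a\le k$. On $\mathcal D_k$ the slope is a smooth function of $\Sigma$. So is $r_k$, after a local choice of sign.

From now on $\theta$ stands for either $\mathcal B_k$ or $r_k$, and $\theta_l$ for its entries. For $c>0$ and $O=\operatorname{diag}(O_x,I_q)$ with $O_x$ orthogonal,

$$\theta(c\Sigma)=\theta(\Sigma),\qquad \theta(O\Sigma O')=O_x\theta(\Sigma). \tag{2}$$

We represent the derivative of $\theta$ at $\Sigma$ by symmetric matrices $T=(T_l)$, defined by

$$\frac{d}{dt}\,\theta_l\big(\Sigma+t\,\Sigma^{1/2}H\Sigma^{1/2}\big)\Big|_{t=0}=\operatorname{tr}(T_lH)\qquad\text{for all symmetric } H.$$

By (2), $\operatorname{tr}T_l=0$. Also $T\ne0$, because $\theta\neq0$ is moved by some rotation. We write $T(u,v)=(u'T_lv)_l$ and

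$$\|T\|_{\rm op}=\max_{\|u\|=\|v\|=1}\|T(u,v)\|,\qquad \|T\|^2=\sum_l\|T_l\|^2,\qquad \sigma=\sqrt2\,\|T\|.$$

By polarization, the maximum is attained with $u=v$. For $\xi\sim N(0,I_m)$ we have $\sigma^2=E\|T(\xi,\xi)\|^2$. Hence $\sigma^2$ is the total asymptotic variance of classical SIMPLS at the normal distribution.

### 2.2 The robust approach

Let $\mathcal F$ be the class of elliptical distributions with density

$$\det(\Sigma)^{-1/2}g\big(d^2(z)\big),\qquad d^2(z)=(z-\mu)'\Sigma^{-1}(z-\mu),$$

where $g$ has a continuous negative derivative on $[0,\infty)$. Let $\mathcal F_k$ be the subclass with $\Sigma\in\mathcal D_k$. We put $u(z)=\Sigma^{-1/2}(z-\mu)/d(z)$. Inside an expectation, $u$ is uniform on the unit sphere.

A functional $\hat\theta$ is *Fisher consistent* if $\hat\theta(F)=\theta(\Sigma)$ on $\mathcal F_k$. Put $F_\epsilon=(1-\epsilon)F+\epsilon\delta_z$, with $\delta_z$ the point mass at $z$. Then

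$$\mathrm{IF}(z,\hat\theta;F)=\lim_{\epsilon\downarrow0}\frac{\hat\theta(F_\epsilon)-\hat\theta(F)}{\epsilon},\qquad \gamma^*(\hat\theta,F)=\operatorname*{ess\,sup}_z\|\mathrm{IF}(z,\hat\theta;F)\|.$$

We call $\hat\theta$ *regular* at $F$ if its influence function exists almost everywhere, is essentially bounded, and satisfies

$$\hat\theta(F^{t})-\hat\theta(F)=\int \mathrm{IF}(z,\hat\theta;F)\,dF^{t}(z)+o(t) \tag{3}$$

for every symmetric $H$. Here $F^t$ is $F$ with $\Sigma$ replaced by $\Sigma+t\Sigma^{1/2}H\Sigma^{1/2}$. This is the customary side condition of B-robustness [3, Ch. 4]. It implies that the influence function has mean zero.

If $\hat S$ is an affine equivariant scatter functional, then $\hat S(F)=c\Sigma$, so the *plug-in* $\theta(\hat S)$ is Fisher consistent. If $\hat S$ has an influence function, that of $\hat S/c$ has the form $\alpha_C(d)(z-\mu)(z-\mu)'-\beta_C(d)\Sigma$, see [12] or [2, Lemma 1]. Consequently

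$$\mathrm{IF}(z,\theta(\hat S);F)=\alpha_C(d(z))\,d^2(z)\,T\big(u(z),u(z)\big). \tag{4}$$

We define $\gamma_{\rm aff}$ as the infimum of $\gamma^*$ over all such plug-ins that are regular at $F$. We define $\gamma_{\rm opt}$ as the infimum over all Fisher consistent functionals that are regular at $F$.

## 3 Bounds on the gross-error sensitivity

### 3.1 The smallest sensitivities

For plug-ins, the classical argument behind Tyler's estimator gives an exact answer.

**Proposition 1** *At every $F\in\mathcal F_k$, $\ \gamma_{\rm aff}=(m+2)\|T\|_{\rm op}$.*

**Remark 1** At the normal model, (3) reduces for a plug-in to $E[\alpha_C(d)d^4]=m(m+2)$. The functions $\alpha_C$ in [2, Table 2] satisfy this identity. They also show that $\gamma^*_{\rm RMCD}/\gamma_{\rm aff}\to1/0.975$ as $m\to\infty$. In high dimensions, another affine equivariant estimator can therefore improve on RMCD by only about 2.5%.

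Let $\zeta=\Phi^{-1}(3/4)$, let $\phi$ be the standard normal density, and put

$$\kappa_0=4\zeta\phi(\zeta)=0.8573\ldots,\qquad \kappa=\sqrt2/\kappa_0=1.6495\ldots$$

**Theorem 1** *At every $F\in\mathcal F_k$,*

$$\gamma_{\rm opt}=\max_{M\ne0}\ \frac{2\sum_l\operatorname{tr}(T_lM_l)}{E\|M(\xi,\xi)\|}, \tag{5}$$

*where $M=(M_l)$ runs over families of symmetric matrices and $\xi\sim N(0,I_m)$. In particular $\gamma_{\rm opt}$ does not depend on $g$. Moreover,*

$$\sigma\le\gamma_{\rm opt}\le\kappa\,\sigma .$$

**Remark 2** The number $\kappa^{-2}\approx0.37$ is the normal efficiency of the median absolute deviation. No smaller constant bounds (5) for all traceless $T$. To see this, take $T=\operatorname{diag}(1,-I_{m-1}/(m-1))$ and $M=\operatorname{diag}(1,-\zeta^2I_{m-1}/(m-1))$, and let $m\to\infty$. For SIMPLS itself, Corollary 1 below shows that $\gamma_{\rm opt}/\sigma$ can equal $\pi/2\approx1.57$.

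### 3.2 The cost of affine equivariance

**Theorem 2** *For every $k$ and every $\Sigma\in\mathcal D_k$,*

$$\sigma^2\le\min\{200\,q,\ 4(k+q)\}\ m\,\|T\|_{\rm op}^2. \tag{6}$$

*Consequently (1) holds at every $F\in\mathcal F_k$, both for $\mathcal B_k$ and for $r_k$.*

The term $4(k+q)$ reflects that SIMPLS reads $\Sigma$ in only $k+q$ directions. It says nothing when $k$ is comparable to $m$. Counting dimensions does not help either, since an unstructured $m\times m\times m$ array can have $\|T\|^2$ of order $m^2\|T\|_{\rm op}^2$ [13]. The term $200q$ shows that rotation equivariance rules this out.

**Remark 3** Both orders in (1) are attained.

(a) Let $k=p\ge q$, so that $\mathcal B_p=\Sigma_x^{-1}\Sigma_{xy}$. The identity matrix is a limit of points of $\mathcal D_p$. Indeed, take $\Sigma_x$ diagonal with distinct entries, and let $\Sigma_{xy}$ have one small column without zeros and all other columns zero. In the limit $T(z,z)=xy'$ for $z=(x,y)$, so $\|T\|_{\rm op}=1/2$ and $\sigma^2=pq$. Close to this limit, $\gamma_{\rm aff}/\gamma_{\rm opt}<1.2\sqrt{m/q}$.

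(b) Start from any matrix in $\mathcal D_k$, with values $T_0$ and $\sigma_0$. Append regressors of variance $\delta$ that are uncorrelated with all other variables. SIMPLS is still smooth at $\delta=0$. Hence, as $\delta\to0$, $T$ tends to $T_0$ padded with zeros, and the lower limit of $\gamma_{\rm aff}/\gamma_{\rm opt}$ is at least $(m+2)\|T_0\|_{\rm op}/(\kappa\sigma_0)$. This is linear in $m$. Regressors of negligible variance thus inflate $\gamma_{\rm aff}$, while $\gamma_{\rm opt}$ stays bounded.

**Remark 4** The proofs of (1) work for any fixed inner product on the values of $\theta$, for example the prediction norm. The bound $\sqrt{m/q}/24$ uses only smoothness and (2). It therefore also holds for a nonzero Principal Component Regression slope, if the $k$th and $(k+1)$th eigenvalues of $\Sigma_x$ differ.

### 3.3 An example: the first weight vector

**Corollary 1** *Let $q=1$, $\theta=r_1$ and $F\in\mathcal F_1$. Put $P=I_p-r_1r_1'$ and $\tau=\Sigma_y^{1/2}/\|\Sigma_{xy}\|$. Let $\omega_1\ge\dots\ge\omega_{p-1}$ be the nonzero eigenvalues of $P\Sigma_xP$. Then*

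$$\gamma_{\rm aff}=\frac{p+3}2\,\tau\sqrt{\omega_1},\qquad \sigma^2=\tau^2\sum_j\omega_j,\qquad \gamma_{\rm opt}\le\frac\pi2\,\sigma,$$

*with equality in the last bound if $p=2$. With $p_{\rm eff}=\sum_j\omega_j/\omega_1$,*

$$\frac{p+3}{\pi\sqrt{p_{\rm eff}}}\le\frac{\gamma_{\rm aff}}{\gamma_{\rm opt}}\le\frac{p+3}{2\sqrt{p_{\rm eff}}}.$$

For spectra with $p=401$ wavelengths and $p_{\rm eff}\le4$, every regular affine equivariant plug-in is thus more than 64 times as sensitive as necessary.

A gap is already visible in the normal example of [2], where $p=2$ and

$$\Sigma=\begin{pmatrix}5&1/2&3\\1/2&2&1/3\\3&1/3&2\end{pmatrix}.$$

Here $\tau^2=18/82$ and $\omega_1=158/82$, which gives Table 1. The smaller values 1.84 and 1.12 quoted in [2] accompany plots over the plane $x_2=0$. The table takes the supremum over all $z$.

| MCD (75%) | RMCD | $\gamma_{\rm aff}$ | $\gamma_{\rm opt}$ |
|---|---|---|---|
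| 5.74 | 3.36 | 1.63 | 1.02 |

*Table 1: Gross-error sensitivities of $r_1$.*

## 4 Approaching the smallest sensitivity

We start from an affine equivariant location and scatter functional $(\hat\mu,\hat S)$ whose influence function exists almost everywhere at each $F\in\mathcal F$. The MCD is an example [14], [15]. For a distribution $G$ we write $S=\hat S(G)$, and $u_G(z)$ for the direction of $S^{-1/2}(z-\hat\mu(G))$. Functions of $u_G(z)$ are set to zero at $z=\hat\mu(G)$.

### 4.1 A one-step estimator

Fix $\eta>0$. For $\Sigma\in\mathcal D_k$, let $c_\Sigma$ be $1+\eta$ times the right-hand side of (5). Let $M_\Sigma$ maximize the concave function

$$J(M)=\sum_l\operatorname{tr}(T_lM_l)-\frac{m\,c_\Sigma}2\,E\sqrt{1+\|M(u,u)\|^2}, \tag{7}$$

and put $\psi_\Sigma(u)=c_\Sigma M_\Sigma(u,u)/\sqrt{1+\|M_\Sigma(u,u)\|^2}$. Following the usual one-step scheme [10, Ch. 6], we define

$$\tilde\theta(G)=\theta(S)+\int\psi_S(u_G(z))\,dG(z). \tag{8}$$

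If the norm of the integral exceeds $\|\theta(S)\|/2$, we rescale it to that norm. If $S\notin\mathcal D_k$, we follow whatever convention the plug-in uses and make no correction.

**Theorem 3** *The functional $\tilde\theta$ is Fisher consistent. Like SIMPLS, it is equivariant under translations, and under orthogonal maps and scalar multiplications of $x$ and of $y$. At every $F\in\mathcal F_k$ it is regular, and*

$$\gamma^*(\tilde\theta,F)\le(1+\eta)\gamma_{\rm opt}.$$

### 4.2 One covariance estimator for all components

The estimator (8) treats each target separately. An attraction of the method of [2] is that one matrix yields the whole sequence of fits. This feature can be kept if affine equivariance is given up.

**Theorem 4** *For each $K$ there is a scatter functional $\tilde\Sigma$, equal to $\hat S$ on $\mathcal F$, with the following property. At every $F\in\mathcal F_K$, for all $k\le K$ and both $\theta=r_k$ and $\theta=\mathcal B_k$, the plug-in $\theta(\tilde\Sigma)$ is regular and*

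$$\gamma^*(\theta(\tilde\Sigma),F)\le16\,(4+\log k)\,\gamma_{\rm opt}.$$

*Moreover $e^{-C}\hat S\le\tilde\Sigma\le e^{C}\hat S$ at every distribution, where $C$ depends only on $m$.*

The factor is large, but it does not depend on $p$, $q$, $K$ or $\Sigma$. We do not know whether the logarithm is needed.

### 4.3 Breakdown property

On every sample, $\frac12\|\theta(S)\|\le\|\tilde\theta\|\le\frac32\|\theta(S)\|$. The slope (8) therefore has exactly the finite-sample breakdown value of the plug-in slope from which it starts.

Likewise $\tilde\Sigma$ has the breakdown value of $\hat S$. The inequality $\mathcal B_k'\Sigma_x\mathcal B_k\le\Sigma_y$ gives $\|\mathcal B_k\|^2\le q\,\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. So the slopes computed from $\tilde\Sigma$ stay bounded as long as $\hat S$ does not break down.

## 5 Conclusions

Within the class of regular affine equivariant plug-ins, the RMCD method of [2] is almost optimal at high-dimensional normal models. The class itself is far from optimal. At every smooth elliptical distribution where SIMPLS is uniquely defined, it loses a factor of at least $\sqrt{m/q}/24$ in gross-error sensitivity, and sometimes a factor of order $m$. A one-step correction reduces this factor to $1+\eta$ and keeps the breakdown value.

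These results concern influence functions. They do not bound the maximum bias of functionals that are not regular, which can depend quite differently on the dimension [16], [17]. Our estimators also need an affine equivariant start, so they do not cover samples with fewer observations than variables.

## Appendix A. The cost of affine equivariance

The key step is the following lemma. Its proof borrows two tools from harmonic analysis: a randomly shifted dyadic grid [18], and a nested orthonormal system in the style of multiwavelets [19].

**Lemma 1** *Let $\Sigma$ be a symmetric $m\times m$ matrix with distinct eigenvalues, and let $T$ be a symmetric bilinear map from $\mathbb R^m\times\mathbb R^m$ to a Euclidean space. Suppose that $T(\Sigma v,w)=T(v,\Sigma w)$ for all $v,w$ in a subspace $V$ of codimension at most $s$, where $s\ge1$. Then*

$$\|T\|^2\le50\,s\,m\,\|T\|_{\rm op}^2.$$

**Proof of Lemma 1:**

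Assume $\|T\|_{\rm op}=1$. Let $\lambda_1<\dots<\lambda_m$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_i$. The antisymmetric map

$$\Delta(v,w)=T((\Sigma-t)v,w)-T(v,(\Sigma-t)w) \tag{9}$$

does not depend on the real number $t$ and vanishes on $V\times V$. It satisfies $\Delta(e_i,e_j)=(\lambda_i-\lambda_j)T(e_i,e_j)$.

Consider the dyadic intervals $t_0+2^n[h,h+1)$ with $n,h\in\mathbb Z$. Let $\ell_{ij}$ be the length of the smallest one that contains $\lambda_i$ and $\lambda_j$, with $\ell_{ij}=\infty$ if there is none. We first show that, for every shift $t_0$,

$$\sum_{i<j}\frac{\|\Delta(e_i,e_j)\|^2}{\ell_{ij}^2}\le\Big(\frac{25}{16}s+2s-1\Big)m. \tag{10}$$

*Step 1: decomposition.* For a dyadic interval $I$ let

$$E_I=\operatorname{span}\{e_i:\lambda_i\in I\},\qquad V_I=V\cap E_I,$$

and let $C_I$ be the orthogonal complement of $V_I$ in $E_I$. Then $\dim C_I\le\min(s,\dim E_I)$.

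Denote the halves of $I$ by $I_-$ and $I_+$, and call $I$ *branching* if both contain an eigenvalue. Write $\|\Delta\|_{X\times Y}$ for the Frobenius norm of the restriction of $\Delta$ to $X\times Y$. The left side of (10) is the sum, over branching $I$, of $|I|^{-2}\|\Delta\|^2_{E_{I_-}\times E_{I_+}}$. Moreover,

$$\|\Delta\|^2_{E_{I_-}\times E_{I_+}}\le\|\Delta\|^2_{V_{I_-}\times E_{I_+}}+\|\Delta\|^2_{V_{I_+}\times E_{I_-}}+\|\Delta\|^2_{C_{I_-}\times C_{I_+}}. \tag{11}$$

*Step 2: the first two terms of (11).* Each $V_I$ contains the orthogonal sum of $V_{I_-}$ and $V_{I_+}$. Start from intervals that contain at most one eigenvalue, and extend bases upwards. This yields an orthonormal system $\mathcal U\subset V$ such that $\mathcal U\cap E_I$ is a basis of $V_I$ for every $I$. We compute the two terms in these bases.

Fix $v\in\mathcal U$. It contributes to those branching $I$ for which $v\in E_{I_-}$ or $v\in E_{I_+}$. These intervals are nested, and their other halves are disjoint. Put $De_j=e_j/|I|$ if $\lambda_j$ lies in the other half of such an $I$, and $De_j=0$ otherwise. The total contribution of $v$ is then the squared Frobenius norm of the linear map $w\mapsto\Delta(v,Dw)$. This map has rank at most $s$, because $\Delta(v,\cdot)$ vanishes on $V$.

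If $v$ contributes at all, take the smallest of these intervals. Let $I_0$ be its half with $v\in E_{I_0}$, and let $t$ be the midpoint of $I_0$. Then

$$\|(\Sigma-t)v\|\le\frac{|I_0|}2,\qquad \|D\|_{\rm op}\le\frac1{2|I_0|},\qquad\|(\Sigma-t)D\|_{\rm op}\le1.$$

By (9), the map has operator norm at most $5/4$. So $v$ contributes at most $25s/16$. As $\mathcal U$ has at most $m$ elements, the first two terms contribute at most $25sm/16$.

*Step 3: the last term of (11).* Taking $t$ to be the midpoint of $I$ in (9) gives $\|\Delta(v,w)\|\le|I|$ for unit vectors $v,w\in E_I$. So the last term contributes at most $\sum_I\dim C_{I_-}\dim C_{I_+}$.

Assign to $I$ all pairs $(i,j)$ in which $\lambda_i$ is among the $\dim C_{I_-}$ largest eigenvalues in $I_-$, and $\lambda_j$ is among the $\dim C_{I_+}$ smallest in $I_+$. No pair is assigned twice, and each satisfies $1\le j-i\le2s-1$. The sum is thus at most $(2s-1)m$. This proves (10).

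*Step 4: averaging over the grid.* Take $t_0$ uniform on $[0,2^N)$, and let $\delta=\lambda_j-\lambda_i>0$. For $n\le N$ we have $P(\ell_{ij}\le2^n)=(1-\delta2^{-n})_+$. Also

$$\ell_{ij}^{-2}=\tfrac34\sum_n4^{-n}\,1\{\ell_{ij}\le2^n\}.$$

Choose the integer $n_0$ for which $x=\delta2^{-n_0}\in(\frac12,1]$. Summing two geometric series gives

$$\liminf_{N\to\infty}\ \delta^2E\,\ell_{ij}^{-2}\ \ge\ x^2-\tfrac67x^3=\tfrac17+\tfrac17(1-x)(2x-1)(3x+1)\ \ge\ \tfrac17.$$

We take expectations in (10), let $N\to\infty$, and add the $m$ diagonal terms. This gives

$$\|T\|^2\le m+14\Big(\frac{57}{16}s-1\Big)m\le50\,sm.\qquad\blacksquare$$

**Proof of Theorem 2:**

Let $V$ consist of the vectors $v$ with $\Sigma^{1/2}v=(a,0)$, where $a\in\mathbb R^p$ and $a'\theta(\Sigma)=0$. Its codimension is at most $2q$. For $v,w\in V$ put

$$A=vw'-wv',\qquad\Omega=\Sigma^{1/2}A\Sigma^{1/2}.$$

The rotation $e^{t\Omega}$ acts only on the $x$-coordinates and fixes the columns of $\theta(\Sigma)$. By (2), $\theta(e^{t\Omega}\Sigma e^{-t\Omega})$ is constant in $t$. Since $\Omega\Sigma-\Sigma\Omega=\Sigma^{1/2}(A\Sigma-\Sigma A)\Sigma^{1/2}$, differentiation gives

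$$0=\operatorname{tr}\big(T_l(A\Sigma-\Sigma A)\big)=2\,v'T_l\Sigma w-2\,(\Sigma v)'T_lw .$$

If $\Sigma$ has distinct eigenvalues, Lemma 1 with $s=2q$ yields $\sigma^2\le200\,qm\|T\|^2_{\rm op}$. Such matrices are dense in $\mathcal D_k$ and both sides are continuous, so the bound holds on all of $\mathcal D_k$.

Next let $W$ consist of the vectors $v$ with $\Sigma^{1/2}v=(a,0)$ and $R_k'a=0$. Its codimension is $k+q$. Adding $t\,aa'$ to $\Sigma_x$ changes neither $\Sigma_{xy}$ nor $\Sigma_xR_k$. By induction over the components, it changes neither $R_k$ nor $\mathcal B_k$. Thus $T(v,v)=0$ on $W$, and $T$ vanishes on $W\times W$.

In an orthonormal basis $(e_i)$ adapted to $W$, at most $2(k+q)m$ of the vectors $T(e_i,e_j)$ are nonzero. Hence $\sigma^2\le4(k+q)m\|T\|_{\rm op}^2$, which completes (6).

Proposition 1 and Theorem 1, proved in Appendix B, give

$$\frac{(m+2)\|T\|_{\rm op}}{\kappa\sigma}\le\frac{\gamma_{\rm aff}}{\gamma_{\rm opt}}\le\frac{(m+2)\|T\|_{\rm op}}\sigma.$$

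Now (1) follows from (6), since $\kappa\sqrt{200}<24$, $2\kappa<3.3$ and $\|T\|_{\rm op}\le\sigma/\sqrt2$. ■

## Appendix B. The smallest sensitivities

Let $f(w)=g(\|w\|^2)$ and $\rho(d)=-2d\,g'(d^2)\ge0$. Let $f_{a,H}$ be the elliptical density with generator $g$, center $a$ and scatter $I+H$.

Integration by parts gives $\int\|w\|\rho(\|w\|)\,dw=m$, so $(1+\|w\|)\|\nabla f(w)\|$ is integrable. Since affine maps act continuously on $L^1$, the map $(a,H)\mapsto f_{a,H}$ is continuously differentiable into $L^1$. In polar coordinates, with $d=\|w\|$ and $u=w/d$,

$$f_{a,H}=f+\rho(d)\,a'u+\tfrac12\big(d\rho(d)\,u'Hu-f\operatorname{tr}H\big)+o(\|a\|+\|H\|)\quad\text{in }L^1. \tag{12}$$

Consider a Fisher consistent functional with an essentially bounded influence function of mean zero. Let $\nu$ be the probability measure on $(0,\infty)$ with density proportional to $t^m\rho(t)$. Define the radial average

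$$\psi(u)=\int\mathrm{IF}(\mu+t\,\Sigma^{1/2}u,\hat\theta;F)\,\nu(dt).$$

Then $\|\psi\|\le\gamma^*$ almost everywhere. By (12), regularity is equivalent to

$$\frac m2\,E[\psi_l(u)\,uu']=T_l\qquad\text{for all } l. \tag{13}$$

Taking traces shows that every solution of (13) has mean zero.

The next lemma gives the effect of contamination on a one-step correction.

**Lemma 2** *Let $F\in\mathcal F$, and let $z\ne\mu$ be a point at which $(\hat\mu,\hat S)$ has an influence function. Put $S_\epsilon=\hat S(F_\epsilon)$ and $H_\epsilon=S_0^{-1/2}(S_0-S_\epsilon)S_0^{-1/2}$. For $S$ near $S_0$, let $\chi_S(u)$ be jointly continuous in $(S,u)$, even in $u$, and of mean zero. Then $H_\epsilon=O(\epsilon)$ and*

$$\int\chi_{S_\epsilon}(u_{F_\epsilon})\,dF_\epsilon=\epsilon\,\chi_{S_0}(u(z))+\frac m2E[\chi_{S_0}(u)\,u'H_\epsilon u]+o(\epsilon).$$

**Proof of Lemma 2:**

Both $\hat\mu$ and $\hat S$ move by $O(\epsilon)$. By continuity, the point mass contributes $\epsilon\chi_{S_0}(u(z))+o(\epsilon)$.

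Under $F$, $u_{F_\epsilon}$ is the direction of a vector with density $f_{a,H}$. Here $a=O(\epsilon)$ and $H=S_\epsilon^{-1/2}S_0S_\epsilon^{-1/2}-I=H_\epsilon+O(\epsilon^2)$. Insert (12). The multiples of $f$ vanish because $\chi$ has mean zero, and the term in $a$ vanishes because $\chi$ is even. Replacing $\chi_{S_\epsilon}$ by $\chi_{S_0}$ in the remaining term costs $o(\epsilon)$. ■

**Proof of Theorems 1 and 3:**

Denote the right side of (5) by $\gamma$. Write $\langle T,M\rangle=\sum_l\operatorname{tr}(T_lM_l)$, and note that $E\|M(\xi,\xi)\|=mE\|M(u,u)\|$. Every solution of (13) satisfies

$$2\langle T,M\rangle=m\,E\langle\psi(u),M(u,u)\rangle\le\operatorname{ess\,sup}\|\psi\|\cdot E\|M(\xi,\xi)\|. \tag{14}$$

Hence $\gamma_{\rm opt}\ge\gamma$.

The function $J$ in (7) is strictly concave, and $J(M)\le-\frac12\eta\gamma E\|M(\xi,\xi)\|$. It therefore tends to $-\infty$ as $\|M\|\to\infty$, locally uniformly in $\Sigma$. So $M_\Sigma$ exists, is unique, and is continuous in $\Sigma$. The equation $\nabla J(M_\Sigma)=0$ is exactly (13) for $\psi_\Sigma$. This function is even, and $\|\psi_\Sigma\|\le(1+\eta)\gamma$.

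Each transformation listed in Theorem 3 acts orthogonally on $u$, and acts on $\theta$ by a multiple of an isometry. By uniqueness of $M_\Sigma$, the function $\psi_\Sigma$ transforms like $\theta$. This gives the equivariance of $\tilde\theta$, and also $\psi_{c\Sigma}=\psi_\Sigma$.

At $G=F$ the integral in (8) equals $E\psi_\Sigma(u)=0$, so $\tilde\theta$ is Fisher consistent. At $G=F_\epsilon$, Lemma 2 and (13) show that the integral equals

$$\epsilon\,\psi_\Sigma(u(z))+(\operatorname{tr}T_lH_\epsilon)_l+o(\epsilon)=\epsilon\,\psi_\Sigma(u(z))+\theta(S_0)-\theta(S_\epsilon)+o(\epsilon).$$

No rescaling occurs for small $\epsilon$. Therefore $\mathrm{IF}(z,\tilde\theta;F)=\psi_\Sigma(u(z))$ almost everywhere, and $\tilde\theta$ is regular by (13). As $\eta$ is arbitrary, $\gamma_{\rm opt}=\gamma$. This proves (5) and Theorem 3.

The choice $M=T$ in (5) gives $\gamma\ge\sigma^2/E\|T(\xi,\xi)\|\ge\sigma$. For the upper bound, Jensen's inequality and Lemma 3 of Appendix C give

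$$E\|M(\xi,\xi)\|\ge\Big(\sum_l(E|\xi'M_l\xi|)^2\Big)^{1/2}\ge\kappa_0\|M\|.$$

By the Cauchy–Schwarz inequality, $\gamma\le2\|T\|/\kappa_0=\kappa\sigma$. ■

**Proof of Theorem 4:**

We truncate Tyler's influence function, restore the part that was lost, and iterate. This device is familiar from proofs of Khintchine inequalities [20].

For a quadratic form $Q$ with values in a Euclidean space and $s\ge2$,

$$(E\|Q(u)\|^s)^{1/s}\le(s-1)(E\|Q(u)\|^2)^{1/2}. \tag{15}$$

For real $Q$ and a Gaussian argument this is hypercontractivity [21, Ch. 5]. Minkowski's inequality extends it to vector values. It passes to the sphere because $Q(\xi)=\|\xi\|^2Q(\xi/\|\xi\|)$ has independent factors.

Fix $\Sigma\in\mathcal D_K$. For each target $\theta\in\{r_k,\mathcal B_k\}$ with $k\le K$, with its own $T$ and $\sigma$, define a seminorm and a level by

$$N(H)=\frac{\|(\operatorname{tr}T_lH)_l\|}{\sqrt2\,\sigma},\qquad s_N=8+2\log k.$$

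Add to this list $N(H)=\|H\|/(m+2)$, with $s_N=8$. Put $Q_0(u)=(m+2)(uu'-I/m)$, which is a quadratic form on the sphere. The identity $E[(u'Hu)uu']=(2H+I\operatorname{tr}H)/(m(m+2))$ shows that $E\,N(Q_0)^2\le1$ for each $N$, and that

$$\frac m2E[Q_0(u)\,u'Hu]=H-\frac{\operatorname{tr}H}m\,I. \tag{16}$$

Suppose that $Q_n$ is a quadratic form with values in the symmetric matrices, and that $E\,N(Q_n)^2\le4^{-n}$ for each $N$. Let

$$w_n(u)=1\Big/\max\Big\{1,\ \max_N\frac{2^nN(Q_n(u))}{e\,s_N}\Big\}.$$

By (15) and Markov's inequality,

$$P(w_n<1)\le\sum_Ne^{-s_N}\le e^{-8}(1+\pi^2/3)<18^{-2}.$$

Let $Q_{n+1}$ be the entrywise $L^2$ projection of $(1-w_n)Q_n$ onto the quadratic forms. For any linear functional $L$, Hölder's inequality and (15) with $s=4$ give

$$\|LQ_{n+1}\|_{L^2}^2=E[(1-w_n)\,LQ_n\,LQ_{n+1}]\le\tfrac9{18}\|LQ_n\|_{L^2}\|LQ_{n+1}\|_{L^2}.$$

Each $N^2$ is a sum of squares of linear functionals. Hence $E\,N(Q_{n+1})^2\le4^{-n-1}$, and the recursion continues.

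The series $\Psi_\Sigma=\sum_nw_nQ_n$ converges uniformly in $(\Sigma,u)$. Its sum is jointly continuous and even in $u$, and $N(\Psi_\Sigma(u))\le2e\,s_N$ for each $N$. Its projection onto the quadratic forms is $\sum_n(Q_n-Q_{n+1})=Q_0$. So (16) also holds for $\Psi_\Sigma$, and $H=I$ shows that $\Psi_\Sigma$ has mean zero. Define

$$\tilde\Sigma(G)=S^{1/2}\exp\Big(\int\Psi_S(u_G)\,dG\Big)S^{1/2} \tag{17}$$

if $S\in\mathcal D_K$, and $\tilde\Sigma(G)=S$ otherwise. Then $\tilde\Sigma=\hat S$ on $\mathcal F$, and the comparison with $\hat S$ holds with $C=16e(m+2)$.

By Lemma 2 and (16),

$$\tilde\Sigma(F_\epsilon)=\Big(1-\frac{\operatorname{tr}H_\epsilon}m\Big)S_0+\epsilon\,S_0^{1/2}\Psi_\Sigma(u(z))S_0^{1/2}+o(\epsilon).$$

Since $\theta$ is scale invariant, the influence function of $\theta(\tilde\Sigma)$ has entries $\operatorname{tr}(T_l\Psi_\Sigma(u(z)))$. It satisfies (13) by (16). Its norm is at most

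$$2\sqrt2\,e\,(8+2\log k)\,\sigma\le16(4+\log k)\,\gamma_{\rm opt}.\qquad\blacksquare$$

**Proof of Proposition 1:**

The radial average of (4) is $\bar\alpha\,T(u,u)$, with $\bar\alpha=\int\alpha_C(t)t^2\,\nu(dt)$. Since $E[(u'T_lu)uu']=2T_l/(m(m+2))$ and $T\ne0$, condition (13) forces $\bar\alpha=m+2$. Hence $\gamma^*\ge(m+2)\|T\|_{\rm op}$.

For equality, use (17) at every positive definite $S$, with $Q_0$ in place of $\Psi_S$. This one-step version of Tyler's estimator is affine equivariant. By the calculation above, its plug-in is regular with influence function $(m+2)T(u,u)$. ■

**Proof of Corollary 1:**

Here $r_1=\Sigma_{xy}/\|\Sigma_{xy}\|$. So $T(u,u)=y\,Px/\|\Sigma_{xy}\|$, where $(x,y)=\Sigma^{1/2}u$. Because $P\Sigma_{xy}=0$, the variables $y$ and $Px$ are uncorrelated. Let $v_j$ be orthonormal eigenvectors for the $\omega_j$. In suitable orthonormal coordinates $u_0,\dots,u_p$,

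$$T(u,u)=\tau\,u_0\sum_{j=1}^{p-1}\sqrt{\omega_j}\,u_j\,v_j .$$

This gives $\|T\|_{\rm op}=\tau\sqrt{\omega_1}/2$ and the value of $\sigma$.

Since $mE|u_0u_j|=2/\pi$, the function

$$\psi(u)=\frac\pi2\,\tau\sum_j\sqrt{\omega_j}\,\operatorname{sign}(u_0u_j)\,v_j$$

solves (13). Its norm is $\pi\sigma/2$ almost everywhere, so $\gamma_{\rm opt}\le\pi\sigma/2$ by (14). For $p=2$, the choice $M=T$ in (5) gives equality. The bounds on the ratio follow from Proposition 1 and Theorem 1. ■

## Appendix C. An inequality for Gaussian quadratic forms

**Lemma 3** *Let $\xi_1,\dots,\xi_m$ be independent standard normal variables. For all real $a_1,\dots,a_m$ and $c$,*

$$E\Big|\sum_ia_i\xi_i^2-c\Big|\ge\kappa_0\Big(\sum_ia_i^2\Big)^{1/2}.$$

*Equality holds for $\xi_1^2-\zeta^2$.*

**Proof of Lemma 3:**

Direct integration gives $E|\xi_1^2-\zeta^2|=\kappa_0$. We may assume $a_1=1=\max_i|a_i|$. Put

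$$X=\sum_ia_i\xi_i^2-c,\qquad b^2=\sum_{i\ge2}a_i^2,\qquad v=1+b^2.$$

*Case 1: $b\ge4/9$.* Following Haagerup [22], we use

$$E|X|=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}Ee^{itX}}{t^2}\,dt.$$

Let $\tau=\max\{0,(1-b^2)/v\}$, so that $\tau\le65/97$. Then

$$|Ee^{itX}|^{-4}=\prod_j(1+4a_j^2t^2)\ge\big(1+2v(1+\tau)t^2\big)\big(1+2v(1-\tau)t^2\big).$$

For $b\le1$ the right side is $(1+4t^2)(1+4b^2t^2)$, and the bound follows by expanding the product. For $b\ge1$ we have $a_j^2\le v/2$, and the bound follows from $\log(1+4a_j^2t^2)\ge(2a_j^2/v)\log(1+2vt^2)$.

The right side, raised to the power $-1/4$, is the characteristic function of

$$Y=2\xi_1\sqrt{v\{(1+\tau)G_1+(1-\tau)G_2\}},$$

where $G_1,G_2$ are Gamma$(1/4)$ variables, independent of each other and of $\xi_1$. Hence $E|X|\ge E|Y|$.

The ratio $U=(G_1-G_2)/(G_1+G_2)$ is symmetric and independent of $G_1+G_2$, with $|U|\le1$ and $EU^2=2/3$. Also $E\sqrt{G_1+G_2}=\pi^{-1/2}$. Therefore

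$$E|Y|=\frac{2\sqrt{2v}}\pi\,E\sqrt{1+\tau U}=\frac{2\sqrt{2v}}\pi\,E\,\omega(\tau^2U^2),\qquad\omega(y)=\sqrt{\frac{1+\sqrt{1-y}}2}.$$

The function $\omega$ is concave and decreasing on $[0,1]$, and $\omega(0)=1$. So

$$E\,\omega(\tau^2U^2)\ge\frac13+\frac23\,\omega(\tau^2)\ge\frac13+\frac23\cdot\frac{13}{\sqrt{194}}.$$

This gives $E|X|>0.86\sqrt v>\kappa_0\sqrt v$.

*Case 2: $b\le4/9$.* Let $h(x)=E|\xi_1^2-\zeta^2-x|-\kappa_0$ and $A=\zeta^2+9/5=2.2549\ldots$ We claim that

$$h(x)\ge\frac{x^2}{A+|x|}. \tag{18}$$

We have $h(0)=0$, and $h'(x)=1-2P(\xi_1^2>\zeta^2+x)$ has the sign of $x$. It thus suffices to show that $|h'(x)|\ge1-(1+|x|/A)^{-2}$.

For $x\le-\zeta^2$ we have $|h'(x)|=1$. For $-\zeta^2<x<0$, the $\chi_1^2$ density is decreasing, so

$$|h'(x)|\ge2|x|\,\phi(\zeta)/\zeta>0.94|x|>2|x|/A\ge1-(1+|x|/A)^{-2}.$$

For $x>0$ we need $2P(\xi_1^2>\zeta^2+x)\le(1+x/A)^{-2}$. Both sides equal 1 at $x=0$. So it suffices that the hazard rate of $\chi^2_1$ at $t=\zeta^2+x$ is at least $2/(t+9/5)$.

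Sampford's inequality [23] states that $(1-\Phi(s))/\phi(s)<4/(3s+\sqrt{s^2+8})$ for $s>0$. It bounds the hazard rate below by $(3+w)/8$, where $w=\sqrt{1+8/t}>1$. The required inequality becomes $(3+w)(31+9w^2)\ge80(w^2-1)$. It holds because the difference of the two sides equals

$$(3w-11)^2\Big(w+\frac{13}9\Big)+\frac{16}9(3w-1)>0.$$

This proves (18).

Now put $W=c-\zeta^2-\sum_{i\ge2}a_i\xi_i^2$, so that $E|X|=\kappa_0+Eh(W)$. If $b=0$ we are done. Otherwise $W$ has variance $2b^2$, third cumulant at most $8b^3$ in absolute value, and fourth cumulant at most $48b^4$. Writing $EW=\sqrt2\,b\,\delta$, we get

$$EW^4\le4b^4\big(15+8\sqrt2|\delta|+6\delta^2+\delta^4\big)\le17\cdot4b^4(1+\delta^2)^2=17(EW^2)^2.$$

Let $s=(EW^2)^{1/2}\ge\sqrt2\,b$. Then $E|W|^3\le\sqrt{17}\,s^3$. By (18) and the Cauchy–Schwarz inequality,

$$Eh(W)\ge\frac{s^4}{As^2+E|W|^3}\ge\frac{s^2}{A+\sqrt{17}\,s}\ge\frac{2b^2}{A+\sqrt{34}\,b}.$$

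It remains to check that this is at least $\kappa_0(\sqrt v-1)=\kappa_0b^2/(1+\sqrt v)$. Equivalently, we need

$$2+2\sqrt{1+b^2}-\kappa_0\big(A+\sqrt{34}\,b\big)\ge0.$$

The left side is decreasing in $b$ and exceeds $0.03$ at $b=4/9$. ■
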